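# Contamination Estimation from Scarce Clean Data via Moment Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lower confidence bounds on the contaminated fraction of a dataset over $n$ categories, when the model is known only through a clean reference sample. A bound has slack $\delta$ if the data lie within total variation $\delta$ of a mixture with the reported contamination level. For fixed $\delta$, and datasets of size at least a large multiple of $n$, we determine how large the reference must be. Let $\Delta_L=\sup_{t>0}(\sinh t/\cosh Lt)^2$. If the contamination is arbitrary but independent of the reference, and $\Delta_L<\delta<\Delta_{L-1}$, then $\Theta(n^{1-1/L})$ reference points are necessary and sufficient. An optimal bound is obtained from semidefinite programs of constant size. The best methods that discard points until a two-sample test accepts obey a second exact law, with different thresholds. For small $\delta$ the two exponents are $1-\Theta(\sqrt\delta)$ and $1-\Theta(\delta)$, so discarding is polynomially suboptimal. For datasets much larger than $n$, and reference sizes between consecutive critical orders, we also find the largest level that can be guaranteed at each bounded limiting law of the likelihood ratio. It is determined by a Gauss quadrature node in general, and by a Rényi divergence for discarding methods.

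## I. Introduction

In many measurement problems suspect data are plentiful and trusted data are scarce. An operator can log network traffic almost without limit, while traffic known to be legitimate must be collected or verified at some cost. When records take many distinct values, the trusted sample may not even contain most of them.

Malloy, Alfeld and Barford [1] bound the contamination in a dataset by counting the points that must be removed before the rest fits a model. They allow the model to be built from finitely many clean samples, and surround it with a Kullback-Leibler (KL) ball. That ball is small only when the number of clean samples is large compared with $n\log n$, where $n$ is the number of categories. Later estimators of the relevant divergences use on the order of $n/\log n$ samples from each distribution [2], [3].

This paper asks how much clean data is really needed, and how much contamination a given amount can certify. We assume that the suspect dataset has at least a large constant times $n$ points, and we hold the accuracy fixed as $n$ grows. The reference can then be polynomially smaller than the alphabet. The best accuracy improves in steps, at reference sizes $n^{1/2},n^{2/3},n^{3/4},\dots$, and we compute the height of every step. Each step makes one more moment of the likelihood ratio available, and a small convex program uses these moments optimally.

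We also determine the limits of the discarding principle itself, over all choices of test. A bound obtained by discarding remains valid even if the contaminator has seen the reference sample. This protection has a polynomial price. For example, total variation accuracy $0.06$ requires $\Theta(n^{2/3})$ clean points when the reference is kept private, but $\Theta(n^{4/5})$ for the best discarding method.

The same exponents hold for mixtures of a fixed number of sampled sources. If the suspect data are i.i.d., their number can be reduced to $O(n/\log n)$ at an arbitrarily small cost in the reference exponent.

## II. Certifying Contamination

### A. Notation

The unknown model $Q$ is a distribution on $n$ categories. The dataset under test has $p$ points, histogram $N$, and empirical distribution $\widehat P=N/p$. The reference has $q$ points and histogram $M$. We write $x_+=\max(x,0)$ and $(x)_r=x(x-1)\cdots(x-r+1)$. Inequalities between vectors hold coordinatewise. The significance level $\epsilon\in(0,1/2)$ is fixed, and $C_L$ denotes constants depending only on the integer $L$.

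### B. Certificates

**Definition 1** (Contamination). Let $0\le c\le p$, and let $N^0\sim\mathrm{Mult}(p-c,Q)$ and $M\sim\mathrm{Mult}(q,Q)$ be independent. A *contamination* is any random histogram $N\ge N^0$ of $p$ points. It is *blind* if $(N^0,N)$ is independent of $M$.

A blind contaminator may know $Q$ and inspect all clean points of the dataset. Only the reference is hidden from it.

**Definition 2** (Certificate). A possibly randomized statistic $\widehat\alpha(N,M)\in[0,1]$ is a *certificate* if $\mathbb P(\widehat\alpha>c/p)\le\epsilon$ for every $Q$, every $c$ and every blind contamination. It is *leak-proof* if this holds for every contamination.

The second notion captures discarding. Call a two-sample test *valid* if it accepts the empty dataset and, for every $Q$ and every size up to $p$, accepts a clean dataset and an independent reference with probability at least $1-\epsilon$.

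**Proposition 1.** *The smallest fraction of the dataset whose removal makes a valid test accept is a leak-proof certificate. Every deterministic leak-proof certificate is pointwise at most one of this form.*

*Proof.* Whenever $(N^0,M)$ is accepted, removing $c$ points suffices. For the converse, accept $(Z,M)$ if $\widehat\alpha(N,M)\le1-\sum_iZ_i/p$ for all histograms $N\ge Z$ of $p$ points. This test is valid, since a contaminator who sees $M$ can choose a violating $N$ whenever one exists. Its discarded fraction is at least $\widehat\alpha$ by construction. ∎

### C. Separation Distance and Slack

With $Q$ known, the bound of [1] converges to the separation distance [4]
$$\kappa(\widehat P\|Q)=\max_{i:Q_i>0}\left(1-\widehat P_i/Q_i\right).$$
This quantity can be determined by a category too rare to appear in any reference. We therefore measure the accuracy of a reported level $\alpha$ by its *slack*
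$$s(\alpha)=\sum_i\big((1-\alpha)Q_i-\widehat P_i\big)_+ .\tag{1}$$
The slack is the total variation distance from $\widehat P$ to the set of mixtures $(1-\alpha)Q+\alpha F$. It vanishes exactly when $\alpha\ge\kappa(\widehat P\|Q)$. Moreover, $s(\alpha)\le\delta$ holds exactly when
$$\alpha\ge1-\frac{\widehat P(A)+\delta}{Q(A)}$$
for every set of categories $A$ with $Q(A)>0$.

**Definition 3** (Tight). A certificate is *$\delta$-tight* if $\mathbb P(s(\widehat\alpha)>\delta)\le\epsilon$ for every $Q$ and every fixed dataset $N$, with $M\sim\mathrm{Mult}(q,Q)$.

### D. Convex Relaxations

Write $\beta=1-\alpha$. If $P\ge\beta Q$, the ratios $\beta Q_i/P_i$ lie in $[0,1]$. We relax this to a condition on their first $L$ moments.

Fix $L\ge2$ and $0<\gamma\le1/10$. For a positive vector $S$ define
$$m_r(S)=\sum_i Q_i^rS_i^{1-r},\qquad \widehat m_r(S)=\sum_i\frac{(M_i)_r}{(q)_r}S_i^{1-r}.\tag{2}$$
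The second quantity is a weighted count of $r$-fold collisions in the reference, and is unbiased for the first. Put $S_i=\widehat P_i+\gamma/n$ and $\widehat m_r=\widehat m_r(S)$. Let $1-\widehat\alpha_L$ be the value of
$$\begin{aligned}&\text{maximize}&&\beta\in[0,1]\\&\text{subject to}&&\Big|\beta^r\widehat m_r-\int x^r\,d\mu\Big|\le4\gamma,\quad r=1,\dots,L,\\&&&\mu\text{ is a probability measure on }[0,1].\end{aligned}\tag{3}$$
Rescaling $\mu$ shows that the feasible values of $\beta$ form a closed interval containing $0$. Moment vectors on $[0,1]$ are described by two positive semidefinite Hankel constraints [5]. Thus (3) is a line search over semidefinite programs whose size depends only on $L$.

A second relaxation keeps only the top moment:
$$1-\widetilde\alpha_L=\max\{\beta\in[0,1]:\ \beta^L\widehat m_L\le\beta+3\gamma\}.\tag{4}$$

With $b_L=\max_{0\le x\le1}(x-x^L)$, define
$$\Delta_L=\sup_{t>0}\Big(\frac{\sinh t}{\cosh Lt}\Big)^2,\qquad \Gamma_L=\sup_{x>1}\frac{b_L(x-1)}{x^L-x+b_L},\tag{5}$$
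and set $\Delta_1=\Gamma_1=1$.

**Theorem 1** (Achievability). *Suppose*
$$p\ge C_L(\epsilon\gamma)^{-2}n,\qquad q\ge8L^3\epsilon^{-1}\gamma^{-3}n^{1-1/L}.\tag{6}$$
*Then $\widehat\alpha_L$ is a $(\Delta_L+C_L\gamma)$-tight certificate, and $\widetilde\alpha_L$ is a $(\Gamma_L+C_L\gamma)$-tight leak-proof certificate.*

*Proof.* See Appendix A. ∎

Neither constant can be improved before the next critical reference size, however large the dataset is.

**Theorem 2** (Converse). *Fix $L\ge1$ and $\delta>0$. Let $n,p\to\infty$ with $q=o(n^{1-1/(L+1)})$. If $\delta<\Delta_L$, then eventually no certificate is $\delta$-tight. If $\delta<\Gamma_L$, then eventually no leak-proof certificate is $\delta$-tight.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *Fix $L\ge2$ and $\Delta_L<\delta<\Delta_{L-1}$. There is $C=C(\delta,\epsilon)$ such that, for $n\ge C$ and $p\ge Cn$, a $\delta$-tight certificate exists if $q\ge Cn^{1-1/L}$ and does not exist if $q\le n^{1-1/L}/C$. The same holds for leak-proof certificates when $\Gamma_L<\delta<\Gamma_{L-1}$.*

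*Proof.* Existence follows from Theorem 1 with small $\gamma$. If nonexistence failed for every $C$, we would obtain a sequence contradicting Theorem 2 at $L-1$. ∎

The first thresholds, rounded, are as follows.

| Reference size | $n^{1/2}$ | $n^{2/3}$ | $n^{3/4}$ | $n^{4/5}$ |
|---|---|---|---|---|
| All certificates, $\Delta_L$ | 0.125 | 0.052 | 0.028 | 0.018 |
| Discarding, $\Gamma_L$ | 0.125 | 0.090 | 0.071 | 0.059 |

Substituting $t=v/L$ and $x=1+v/L$ in (5) gives
$$L^2\Delta_L\to\max_v(v/\cosh v)^2\approx0.439,\qquad L\Gamma_L\to1/e.$$
The optimal exponents are therefore $1-\Theta(\sqrt\delta)$ and $1-\Theta(\delta)$.

The relaxations are also optimal in a finer sense. For a nonnegative vector $P$, the *ratio law* of $(P,Q)$ places mass $P_i$ at $Q_i/P_i$ for each $i$ with $P_i>0$. Let $\nu$ be a probability measure on $[0,\infty)$ with bounded support and mean one. Define
$$\kappa_L(\nu)=1-\inf_\sigma\frac{\int\sigma\,d\nu}{\int x\sigma\,d\nu},\qquad \rho_L(\nu)=1-\Big(\int x^L\,d\nu\Big)^{-1/(L-1)}.\tag{7}$$
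Here $\sigma$ ranges over polynomials of degree less than $L$ that are nonnegative on $[0,\infty)$ and give a positive denominator.

Lemma 4 below identifies $1/(1-\kappa_L)$ with the largest node of a Gauss or Gauss-Radau rule for $\nu$. If $\nu$ is the ratio law of $(P,Q)$, then $-\log(1-\rho_L)$ is the Rényi divergence $D_L(Q\|P)$.

A sequence of certificates *attains* the level $a$ at $\nu$ if $\mathbb P(\widehat\alpha>a)\to1$ along every sequence of fixed pairs $(\widehat P,Q)$ whose ratio laws converge weakly to $\nu$.

**Theorem 3** (Certifiable level). *Fix $L\ge2$. Let $n\to\infty$ with $p/n\to\infty$, $q/n^{1-1/L}\to\infty$ and $q/n^{1-1/(L+1)}\to0$. Let $\gamma\to0$ sufficiently slowly, at a rate not depending on $\nu$. For every $\nu$ as above:*

1. *$\widehat\alpha_L$ attains every $a<\kappa_L(\nu)$, and no sequence of certificates attains any $a>\kappa_L(\nu)$.*
2. *$\widetilde\alpha_L$ attains every $a<\rho_L(\nu)$, and no sequence of leak-proof certificates attains any $a>\rho_L(\nu)$.*

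*Proof.* See Appendix B. ∎

### E. Discussion

The two levels can be far apart. Consider a large-alphabet version of the "dip" example in [1]. The model is uniform, and half of the data is spread uniformly over ten elevenths of the categories. The ratio law has atoms at $2$ and $20/21$. Then $\kappa_3=1/2$, the full separation distance, while $\rho_3\approx0.083$. With $q=n^{0.7}$, program (3) certifies nearly 50% contamination for all data with this ratio law. No discarding method can guarantee 9%.

The reason is that (3) exploits cancellation between collision counts of different orders. A contaminator who has seen the reference can add points to selected categories in which collisions occurred, and so change the weight each order receives. Program (4) is immune because $\widehat m_L$ can only decrease when points are added.

The KL construction of [1] reports no contamination in this regime when $p$ is polynomial in $n$. Indeed, with $\eta=(q+1)^{-2n/q}$, its model set contains $(1-\eta)\widehat P+\eta M/q$. The divergence of $\widehat P$ from this distribution is at most $-\log(1-\eta)$, which is superpolynomially small.

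Our results extend to the mixture models of [1]. Suppose the clean points are i.i.d. from an unknown mixture of $Q^1,\dots,Q^k$, and each source has its own reference of size $q$. Define the slack by minimizing (1) over mixtures.

**Proposition 2.** *For fixed $k$, Corollary 1 holds in this setting, with $C$ depending also on $k$.*

*Proof.* For the converse take all sources equal. For achievability, round weight vectors down to a grid and renormalize. This gives a finite set $\Pi$ such that every weight vector $\pi$ has some $\pi'\in\Pi$ with $\pi'\le(1+\gamma)\pi$.

Assume (6) with $\epsilon/|\Pi|$ in place of $\epsilon$. For each $\pi'\in\Pi$, simulate $q$ points from its mixture and solve (3) or (4). Multiply the largest value of $\beta$ by $1+\gamma$ and truncate at one.

In the notation of Appendix A, $\Phi_{\beta/(1+\gamma)}$ for $\pi'$ is at most $\Phi_\beta$ for $\pi$, so the validity proofs apply. By a union bound, the slack bounds hold with an additional $\gamma$. ∎

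Definition 3 requires $p\ge(1-\delta)n$, since a clean sample from the uniform model has $s(0)\ge1-p/n$. For i.i.d. data we can target the population distribution instead. Both samples can then be sublinear.

**Theorem 4** (I.i.d. data). *Fix $L\ge2$, $\delta>\Delta_L$ and $\xi>0$. There is $C$ such that the following holds for $n\ge C$, $p\ge Cn/\log n$ and $q\ge n^{1-1/L+\xi}$. There is a randomized estimator that, for all $P$ and $Q$, given independent $N\sim\mathrm{Mult}(p,P)$ and $M\sim\mathrm{Mult}(q,Q)$, satisfies with probability at least $1-\epsilon$*
$$\widehat\alpha\le\kappa(P\|Q)\qquad\text{and}\qquad\sum_i\big((1-\widehat\alpha)Q_i-P_i\big)_+\le\delta .$$

*Proof.* See Appendix C. ∎

The results leave open the case where $\delta$ equals a threshold, the certifiable level at the critical sizes $q\asymp n^{1-1/L}$, and the optimal dependence of the constants on $\delta$.

## III. Related Work

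The closest work is [1], from which we take the contamination model, the discarding principle and the finite-reference problem. The population quantity is also the mixture index of fit of Rudas, Clogg and Lindsay [6]. Blanchard, Lee and Scott [7] bound it from two samples using uniform convergence. Inouzhe Valdes [8] recently gave two-sample certificates for total variation contamination based on kernel witnesses.

The slack is a rescaled hockey-stick divergence. Jiao, Han and Weissman [2] and Liu and Oh [3] estimate such divergences to constant accuracy from order $n/\log n$ samples of each distribution. Tolerant testing in total variation also needs nearly linear samples at constant tolerance [9], [10]. Theorem 4 shows that a one-sided certificate needs polynomially less clean data. Its dataset size is of optimal order for small $\delta$ and $\epsilon\le1/3$, by the lower bound of Aliakbarpour et al. [11] for testing whether all probabilities exceed a threshold. Unequal sample sizes without contamination were studied by Bhattacharya and Valiant [12].

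Several of our tools are established.

- The collision estimator and its sample size $n^{1-1/L}$ are due to Acharya et al. [13], and to Skorski [14] for weighted sums. Lemma 1 is a version of their bound.
- Moment matching for Poisson mixtures, and the use of heavy categories to hide collisions, follow [15], [16].
- One-sided bounds on support size have been derived from moment problems [17] and from Chebyshev polynomials [18].
- The estimator in Appendix C follows the polynomial methods of [19], [20].
- The extremal measures belong to classical moment theory [5]. The orders $L^{-2}$ and $L^{-1}$ parallel those of the Lanczos and power methods [21].

Adaptive and oblivious contamination have been compared in [22], [23]. In our setting the contaminator may always adapt to the dataset, and the distinction concerns only the trusted sample. To our knowledge, the exact thresholds, the optimality of the levels in (7), and the separation between discarding and general certificates are new.

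## Appendix A

We prove Theorem 1 using two probabilistic lemmas and a deterministic analysis of (3).

**Lemma 1.** *Fix $S$ with $S_i\ge h$ for all $i$, where $0<h\le1$, and with $\sum_iS_i\le2$. Suppose $\tau=2L^2h^{-(1-1/L)}/q\le1/2$. With probability at least $1-2L\tau/\gamma^2$,*
$$|\widehat m_r(S)-m_r(S)|\le\gamma\, m_r(S),\qquad r=1,\dots,L.\tag{8}$$
*For $h=\gamma/n$, condition (6) makes this probability at least $1-\epsilon/2$.*

*Proof.* The estimator is an average over $r$-subsets of the reference. A subset contributes $S_i^{1-r}$ if all its points equal $i$, and zero if its points are not all equal. Disjoint subsets are independent. Two uniformly chosen subsets share $j$ points with probability at most $(r^2/q)^j$. Hence
$$\operatorname{Var}\widehat m_r\le\sum_{j=1}^r\Big(\frac{r^2}{q}\Big)^j\sum_iQ_i^{2r-j}S_i^{2-2r}.\tag{9}$$
Put $v_i=Q_i^rS_i^{1-r}$. Since $2-j/r\ge1$, the inner sum satisfies
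$$\sum_iv_i^{2-j/r}S_i^{-j(1-1/r)}\le m_r^{2-j/r}h^{-j(1-1/L)}.$$
Jensen's inequality gives $m_r\ge(\sum_iS_i)^{1-r}\ge2^{-r}$. The right side of (9) is therefore at most $m_r^2\sum_{j\ge1}\tau^j\le2\tau m_r^2$. Apply Chebyshev's inequality and a union bound. ∎

Define
$$\Phi_\beta(S)=\sum_iS_i\big((\beta Q_i/S_i)^L-1\big)_+ .$$
This function is nonincreasing in every $S_i$.

**Lemma 2.** *Let $\beta=1-c/p$ and $S^0_i=N_i^0/p+\gamma/n$. Under (6), $\Phi_\beta(S^0)\le\gamma$ with probability at least $1-\epsilon/2$.*

*Proof.* Put $\lambda_i=\mathbb EN^0_i=\beta pQ_i$ and $z_i=pS^0_i\ge1$. The $i$th term of $p\Phi_\beta(S^0)$ is $z_i((\lambda_i/z_i)^L-1)_+$.

If $N_i^0\ge\lambda_i/2$, this term is at most $L2^{L-1}|\lambda_i-N_i^0|$. The complementary event has probability at most $e^{-\lambda_i/8}$, and on it the term is at most $\lambda_i^L$. Since $\sum_i\sqrt{\lambda_i}\le\sqrt{np}$ and $\lambda^Le^{-\lambda/8}\le(3L)^L$,
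$$\mathbb E\,\Phi_\beta(S^0)\le L2^{L-1}\sqrt{n/p}+(3L)^Ln/p.$$
Under (6) this is at most $\epsilon\gamma/2$. Apply Markov's inequality. ∎

For a polynomial $g$, let $\|g\|$ be the sum of the absolute values of its coefficients. With $T_L$ the Chebyshev polynomial, put
$$G(x)=\frac{1+T_L(2x-1)}2,\qquad H(x)=\frac{x^L-x+b_L}{b_L}.$$
Both map $[0,1]$ into $[0,1]$, and $G(\cosh^2t)=\cosh^2Lt$. Thus $\Delta_L=\sup_{x>1}(x-1)/G(x)$ and $\Gamma_L=\sup_{x>1}(x-1)/H(x)$. In particular,
$$(x-1)_+\le\Delta_LG(x),\qquad(x-1)_+\le\Gamma_LH(x)\qquad(x\ge0).\tag{10}$$

**Lemma 3.** *Let $P$ be a distribution, and let $S\ge P$ be positive with $\sum_iS_i\le1+\gamma$. Run (3) with any numbers $\widehat m_r$ satisfying (8).*

1. *Every $\beta\in[0,1]$ with $\Phi_\beta(S)\le\gamma$ is feasible.*
2. *If $\beta$ is feasible and $\deg g\le L$, then $\sum_iS_i\,g(\beta Q_i/S_i)\le\max_{[0,1]}g+6\gamma\|g\|$.*
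3. *If $\beta$ is feasible, then $\sum_i(\beta Q_i-P_i)_+\le\Delta_L+C_L\gamma$.*

*Proof.* Put $x_i=\beta Q_i/S_i$, so that $\beta^rm_r=\sum_iS_ix_i^r$ and $1\le m_0\le1+\gamma$.

For the first claim, let $\mu$ place mass $S_i/m_0$ at $\min(x_i,1)$. Then $0\le\beta^rm_r-\int x^rd\mu\le2\gamma$. In particular $\beta^rm_r\le2$, so (8) adds an error of at most $2\gamma$.

For the second claim, feasibility gives $\beta^rm_r\le(1+4\gamma)/(1-\gamma)\le2$. The feasible measure therefore satisfies $|\beta^rm_r-\int x^rd\mu|\le6\gamma$ for $0\le r\le L$. Sum these inequalities with the coefficients of $g$.

For the third claim, use $\sum_i(\beta Q_i-P_i)_+\le\gamma+\sum_iS_i(x_i-1)_+$. Then apply (10) and the second claim with $g=G$. ∎

*Proof of Theorem 1.* Let $\beta=1-c/p$ and $S_i=\widehat P_i+\gamma/n\ge S_i^0$.

For blind contamination, $S$ is independent of $M$. With probability at least $1-\epsilon$, (8) holds and $\Phi_\beta(S)\le\Phi_\beta(S^0)\le\gamma$. Lemma 3 then makes $\beta$ feasible, so $\widehat\alpha_L\le c/p$. Tightness follows from Lemma 1 and the third claim of Lemma 3.

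For arbitrary contamination, apply Lemma 1 to $S^0$, which is still independent of $M$. The inequality $x^L\le x+(x^L-1)_+$ gives $\beta^Lm_L(S^0)\le\beta+\Phi_\beta(S^0)$. With probability at least $1-\epsilon$,
$$\beta^L\widehat m_L(S)\le\beta^L\widehat m_L(S^0)\le(1+\gamma)(\beta+\gamma)\le\beta+3\gamma .$$
Hence $\widetilde\alpha_L$ is leak-proof.

Finally fix $N$, assume (8), and put $\widetilde\beta=1-\widetilde\alpha_L$. Then
$$\widetilde\beta^Lm_L(S)\le\frac{\widetilde\beta+3\gamma}{1-\gamma}\le\widetilde\beta+5\gamma.\tag{11}$$
By (10),
$$s(\widetilde\alpha_L)\le\gamma+\Gamma_L\sum_iS_iH(\widetilde\beta Q_i/S_i)\le\gamma+\Gamma_L(1+\gamma+5\gamma/b_L).\qquad∎$$

## Appendix B

We prove Theorems 2 and 3. Throughout, $\nu$ is a probability measure on $[0,\infty)$ with bounded support and mean one.

**Lemma 4.** *There is a probability measure $\mu$ on $[0,\infty)$ with the same moments as $\nu$ through order $L$, whose largest support point is $1/(1-\kappa_L(\nu))$.*

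*Proof.* We use Gauss quadrature for odd $L$, and Gauss-Radau quadrature with a fixed node at zero for even $L$ [24]. They give a probability measure $\mu$ on $[0,\infty)$ matching the moments through order $L$. It has at most $k$ atoms if $L=2k-1$, and at most $k$ nonzero atoms if $L=2k$. If $\nu$ already has this form, take $\mu=\nu$.

Let $z\ge1$ be the largest atom. The ratio in (7) can be computed under $\mu$, so it is at least $1/z$. For odd $L$, equality holds when $\sigma$ is the product of $(x-x_j)^2$ over the other atoms $x_j$. For even $L$, take $x$ times this product over the other nonzero atoms. ∎

Both converses rest on the next lemma.

**Lemma 5.** *Let $L\ge1$, $n,p\to\infty$, $q=o(n^{L/(L+1)})$ and $\kappa_L(\nu)<a<1$. There are random pairs $(P,Q)$, whose ratio laws converge weakly to $\nu$ in probability, with the following property. If $N\sim\mathrm{Mult}(p,P)$ and $M\sim\mathrm{Mult}(q,Q)$ are conditionally independent, then every certificate satisfies*
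$$\mathbb P(\widehat\alpha>a)\le\epsilon+o(1).$$
*For $L\ge2$ and leak-proof certificates, the same holds whenever $\rho_L(\nu)<a<1$.*

*Proof.* Put $\beta=1-\kappa_L(\nu)$ in the first case and $\beta=1-\rho_L(\nu)$ in the second. Let $t=(2q+\log n)/n$, so that $nt^{L+1}\to0$.

**Step 1: Reduction to one category.** A *design* is a law for a triple $(u,y,k)$, with $u\ge1$, $y\ge0$, and $k\sim\mathrm{Poi}(ty)$ given $y$. Draw $n$ independent triples, and take $P$ proportional to $(u_i)$ and $Q$ proportional to $(y_i)$. If all $y_i$ vanish, take $Q$ uniform.

Draw $N\sim\mathrm{Mult}(p,P)$. Form $M$ by choosing at random $q$ of the points counted by $(k_i)$, adding fresh draws from $Q$ if there are too few. Given $(y_i)$, we have $M\sim\mathrm{Mult}(q,Q)$.

All our designs will satisfy
$$\frac1n\sum_iu_i\to1,\qquad\frac1n\sum_iy_i\to1\qquad\text{in probability}.\tag{12}$$
Fresh draws are then needed with probability $o(1)$. Outside that event, $(N,M)$ is generated from $(u_i,k_i)_{i\le n}$ by a rule that does not depend on the design.

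We will construct two designs whose laws of $(u,k)$ are within total variation $o(1/n)$:

- a *target*, in which $u$ and $k$ are independent given $y$ and the ratio law converges to $\nu$;
- a *decoy*, in which $u\ge\beta y$.

The two laws of $(N,M)$ are then within $o(1)$. The target has the sampling structure required by the lemma, so it suffices to bound $\mathbb P(\widehat\alpha>a)$ under the decoy.

Choose $1-a<\beta'<\beta$ and put $c=\lfloor ap\rfloor$. Under the decoy, (12) gives $P\ge\beta'Q$ with probability $1-o(1)$. Condition on $(y_i)$. Independently of the remaining variables, draw an i.i.d. sequence from $Q$ and $B\sim\mathrm{Bin}(p,\beta')$. Let $N^0$ count the first $p-c$ terms.

If $P\ge\beta'Q$ and $B\ge p-c$, form a dataset from the first $B$ terms and $p-B$ draws from $(P-\beta'Q)/(1-\beta')$. Otherwise add $c$ copies of the first category to $N^0$.

This is a contamination in the sense of Definition 1, and it is blind if $u\equiv1$. With probability $1-o(1)$ it coincides with a $\mathrm{Mult}(p,P)$ sample drawn as in the design. Definition 2 therefore gives $\mathbb P(\widehat\alpha>a)\le\epsilon+o(1)$ under the decoy, for leak-proof certificates in general and for all certificates when $u\equiv1$.

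**Step 2: Designs for general certificates.** For a measure $\lambda$ write
$$\pi_j(\lambda)=\int e^{-ty}\frac{(ty)^j}{j!}\,d\lambda(y).$$
Suppose probability measures $\lambda,\lambda'$ on $[0,R]$ have equal moments through order $L$. Expanding the exponential gives
$$\sum_j|\pi_j(\lambda)-\pi_j(\lambda')|\le\sum_{r>L}\frac{(2tR)^r}{r!}.\tag{13}$$

Take $u\equiv1$. Let $y\sim\nu$ in the target and $y\sim\mu$ in the decoy, with $\mu$ from Lemma 4. The decoy satisfies $\beta y\le1$. The law of large numbers gives (12) and convergence of the target ratio law. By (13), the laws of $(u,k)$ differ by $O(t^{L+1})=o(1/n)$.

**Step 3: Designs for leak-proof certificates.** This decoy starts with too many collisions of every order. The contaminator hides the excess by making selected categories look like members of a rare heavy class.

Let $\mu_0$ have mass $\beta$ at $1/\beta$ and its remaining mass at zero. Lyapunov's inequality for the probability measure $x\,d\nu(x)$ gives
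$$\int x^rd\nu\le\int x^rd\mu_0,\qquad0\le r\le L,\tag{14}$$
with equality for $r=0,1$.

Choose $K\to\infty$ so slowly that $n(Kt)^{L+1}\to0$ and $K^2t\to0$. Put $\mu_1=(1+K^{-2})\mu_0$ and $d_r=\int x^rd(\mu_1-\nu)$. Then $d_0=d_1=K^{-2}$ and all $d_r$ are bounded. Hence $d_r/K^r=O(K^{-2})$ for $0\le r\le L$.

Inverting a fixed Vandermonde matrix gives a signed measure $w=w^+-w^-$ on $\{0,K,\dots,LK\}$ with moments $d_0,\dots,d_L$ and total variation norm $O(K^{-2})$. The positive measures
$$\nu+w^+\qquad\text{and}\qquad\mu_1+w^-$$
have equal moments through order $L$, and common mass $\zeta=1+O(K^{-2})$.

In the target, draw $y$ from $(\nu+w^+)/\zeta$. Set $u=1$ if it came from the component $\nu$, and $u=LK$ otherwise.

In the decoy, draw $y$ from $(\mu_1+w^-)/\zeta$ and then draw $k$. If $y$ came from $\mu_1$ and $k\le L$, set $u=1$ with probability $\pi_k(\nu)/\pi_k(\mu_1)$. In all other cases set $u=LK$. This ratio is a probability for large $n$, because (14) gives
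$$\pi_k(\nu)\le\frac{t^k}{k!}\int x^kd\mu_0\le e^{t/\beta}\pi_k(\mu_0)\le\pi_k(\mu_1).$$
In every case $u\ge\beta y$.

For $j\le L$, both designs give the event $\{u=1,k=j\}$ probability $\pi_j(\nu)/\zeta$. By (13), their marginal laws of $k$ differ by $O((Kt)^{L+1})$. Under either design, $\mathbb P(k>L)$ has the same bound. The laws of $(u,k)$ therefore differ by $O((Kt)^{L+1})=o(1/n)$.

The components $w^\pm$ contribute $O(1/K)$ in expectation to the averages of $y_i$. The component $w^+$ contributes the same order to the target average of $u_i$. The other components are bounded. Markov's inequality and the law of large numbers give the target ratio law and all of (12) except the decoy average of $u_i$. That last limit follows from the total variation bound. ∎

*Proof of Theorem 2.* We first construct a probability measure $\lambda$ with mean $\beta\in(0,1]$ and $\int(x-1)_+d\lambda>\delta$. We then let $\nu$ be its image under $x\mapsto x/\beta$.

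Suppose $\delta<\Delta_L$, and choose $z>1$ with $(z-1)/G(z)>\delta$. Let $x_j=\cos^2(j\pi/(2L))$ for $0\le j\le L$. Then $G(x_j)$ is one for even $j$ and zero for odd $j$. The Lagrange polynomials $\ell_j$ for these nodes satisfy $\operatorname{sign}\ell_j(z)=(-1)^j$. For every $g$ of degree at most $L$,
$$g(z)+\sum_{j\text{ odd}}|\ell_j(z)|\,g(x_j)=\sum_{j\text{ even}}\ell_j(z)\,g(x_j).$$
Taking $g=G$ and $g=1$ shows that each side has total weight $G(z)$.

Let $\lambda$ be the normalized measure on the left. It has mass $1/G(z)$ at $z$, and shares its first $L$ moments with a probability measure on $[0,1]$. Thus $\beta\in(0,1]$ and $\kappa_L(\nu)\le1-\beta$. For $L=1$ this also covers leak-proof certificates.

Suppose instead that $L\ge2$ and $\delta<\Gamma_L$. Choose $z>1$ with $(z-1)/H(z)>\delta$. Give $\lambda$ mass $1/H(z)$ at $z$, and put the rest at the zero $L^{-1/(L-1)}$ of $H$. Then $\int H\,d\lambda=1$, so $\int x^Ld\lambda=\beta$. Jensen's inequality gives $\beta\le1$, and $\rho_L(\nu)=1-\beta$.

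In either case, choose $a>1-\beta$ close enough to $1-\beta$ that $\int((1-a)x-1)_+d\nu>\delta$, and apply Lemma 5. For $A=\{i:(1-a)Q_i>P_i\}$, we have $\widehat P(A)-P(A)\to0$ in probability. Convergence of the ratio law then gives
$$s(a)\ge(1-a)Q(A)-\widehat P(A)>\delta$$
with probability $1-o(1)$. Since $s$ is nonincreasing, tightness forces $\mathbb P(\widehat\alpha>a)\ge1-\epsilon-o(1)$. This contradicts Lemma 5, because $\epsilon<1/2$. ∎

*Proof of Theorem 3.* Let $\phi$ be continuously differentiable with compact support in $[0,\infty)$. The map $v\mapsto v\phi(Q_i/v)$, extended by zero at $v=0$, has Lipschitz constant at most $\sup_x|\phi(x)-x\phi'(x)|$. Changing $P$ by $o(1)$ in $\ell_1$ therefore changes the integral of $\phi$ under the ratio law by $o(1)$.

For the converses, use Lemma 5. Since $\mathbb E\|\widehat P-P\|_1\le\sqrt{n/p}\to0$, the ratio laws of $(\widehat P,Q)$ also converge to $\nu$ in probability. By averaging, we can select fixed realizations whose ratio laws converge to $\nu$ and for which $\mathbb P(\widehat\alpha>a)\le\epsilon+o(1)$.

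For achievability, choose $\gamma\to0$ with $\gamma^2p/n\to\infty$ and $\gamma^3q/n^{1-1/L}\to\infty$. Theorem 1 applies for large $n$, and (8) holds with probability tending to one. We have $\|S-\widehat P\|_1=\gamma$. If a polynomial $f$ is nonnegative for large $x$, multiplying it by a smooth cutoff gives
$$\liminf\sum_iS_if(Q_i/S_i)\ge\int f\,d\nu.\tag{15}$$

Assume $a\ge0$, as otherwise there is nothing to prove, and put $\beta=1-a$.

If $a<\kappa_L(\nu)$, some $\sigma$ in (7) satisfies $\int(\beta x-1)\sigma\,d\nu>0$. Suppose (8) holds and $\widehat\alpha_L\le a$, so that $\beta$ is feasible. Lemma 3 with $g(x)=(x-1)\sigma(x/\beta)$ gives
$$\sum_iS_i(\beta Q_i/S_i-1)\,\sigma(Q_i/S_i)\le6\gamma\|g\|\to0.$$
This contradicts (15) for large $n$.

If $a<\rho_L(\nu)$, then $\beta^{L-1}\int x^Ld\nu>1$. Suppose (8) holds and $\widetilde\alpha_L\le a$. Then (11) gives $\beta^{L-1}m_L(S)\le1+5\gamma/\beta$, which again contradicts (15). ∎

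## Appendix C

We prove Theorem 4. Choose $\gamma\le1/10$ with $\Delta_L+C_L\gamma\le\delta$. It suffices to construct estimates satisfying (8), with probability $1-o(1)$ uniformly in $P$ and $Q$, for some positive $S\ge P$ with $\sum_iS_i\le1+\gamma$. Indeed, $\beta=1-\kappa(P\|Q)$ then has $\Phi_\beta(S)=0$, and Lemma 3 gives both conclusions. The vector $S$ need not be observed.

We may assume $\xi<1/(2L)$. Put
$$\theta=\gamma/4,\qquad p_0=An/\log n,\qquad\eta=\theta p_0/n,\qquad D=\lceil\theta^{-4}/\eta\rceil,$$
where $A$ is a large constant. For large $n$ we have $\eta\le1$.

**Step 1: Estimating a reciprocal.** Let $\mathcal L_D(z)=\sum_{k=0}^D\binom Dk(-z)^k/k!$ be the Laguerre polynomial. We use the classical formulas [25]
$$e^{-z}\mathcal L_D(z)=\frac1{D!}\int_0^\infty e^{-v}v^DJ_0(2\sqrt{vz})\,dv,\qquad|J_0(x)|\le\sqrt{\frac2{\pi x}}.$$
The mean of $1/v$ under this gamma density is $1/D$. By Jensen's inequality, $|e^{-z}\mathcal L_D(z)|\le(Dz)^{-1/4}\le\theta$ for $z\ge\eta$.

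Let $f(z)=(1-\mathcal L_D(z))/z$, and define
$$\psi(j)=\int_0^1e^{-\eta v}(1-v)^j\,dv+e^{-\eta}f^{(j)}(\eta).$$
For $Z\sim\mathrm{Poi}(\lambda)$ and $z=\lambda+\eta$, Taylor's formula gives
$$\bar\psi(\lambda):=\mathbb E\psi(Z)=\frac{1-e^{-z}\mathcal L_D(z)}z\in\Big[\frac{1-\theta}z,\frac{1+\theta}z\Big].\tag{16}$$

The first term of $\psi$ has increments of size at most $1/((j+1)(j+2))$. The Poisson Poincaré inequality, $\operatorname{Var}g(Z)\le\lambda\,\mathbb E(g(Z+1)-g(Z))^2$, bounds its variance by $O((1+\lambda)^{-3})$.

The second term is at most $2^D$ in absolute value and vanishes for $j\ge D$. Its second moment is at most $4^D\,\mathbb P(Z<D)\le8^De^{-\lambda/2}$. For an absolute constant $C_0$, we conclude that
$$\operatorname{Var}\psi(Z)\le\frac{C_08^D}{1+\lambda}\,\bar\psi(\lambda)^2.\tag{17}$$
Choose $A$ so large that $V:=(1+C_08^D)^L\le n^{\xi/2}$ for large $n$.

**Step 2: Constructing the estimates.** Take two disjoint reference subsamples, each of size $q_0=\lfloor n^{1-1/L+\xi}/2\rfloor$. Let $\mathcal H$ be the set of categories seen in the first, and let $M'$ be the histogram of the second. With probability at least $1-1/n$, every $i\notin\mathcal H$ has $Q_i\le2\log n/q_0$. Condition on such a set $\mathcal H$.

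From the dataset take $L-1$ disjoint subsamples of independent $\mathrm{Poi}(p_0)$ sizes. If $p\ge Lp_0$, there are enough points with probability $1-o(1)$, so we may analyze an unlimited supply. In each subsample, add an independent $\mathrm{Poi}(n^\xi)$ count to every category in $\mathcal H$. The resulting counts $Z_i^{(l)}$ are independent Poisson variables with means
$$\lambda_i=p_0P_i+n^\xi\mathbf 1\{i\in\mathcal H\}.$$

Define
$$S_i=\frac{1+\theta}{p_0\bar\psi(\lambda_i)},\qquad W_{i,r}=\prod_{l=1}^{r-1}\frac{p_0\psi(Z_i^{(l)})}{1+\theta},\qquad\widehat m_r=\sum_i\frac{(M'_i)_r}{(q_0)_r}W_{i,r}.$$
By (16), $S_i\ge P_i+\theta/n$. Since $|\mathcal H|n^\xi/p_0\to0$,
$$\sum_iS_i\le\frac{1+\theta}{1-\theta}\,(1+\theta+o(1))\le1+\gamma.$$
Also $\mathbb EW_{i,r}=S_i^{1-r}$, so $\widehat m_r$ is unbiased for $m_r=m_r(S)$. For $r=1$ it is exact.

**Step 3: Bounding the variance.** Let $2\le r\le L$. By (17) and independence,
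$$\mathbb EW_{i,r}^2\le VS_i^{2-2r},\qquad\operatorname{Var}W_{i,r}\le\frac{VS_i^{2-2r}}{1+\lambda_i}.$$

Conditional on the weights, (9) holds with $q_0$ in place of $q$ and $W_{i,r}^2$ in place of $S_i^{2-2r}$. The calculation in Lemma 1, with $h=\theta/n$, gives
$$\mathbb E\operatorname{Var}(\widehat m_r\mid W)=O(Vn^{-\xi})\,m_r^2.$$

With $v_i=Q_i^rS_i^{1-r}$, the remaining variance is
$$\operatorname{Var}\mathbb E(\widehat m_r\mid W)\le V\sum_i\frac{v_i^2}{1+\lambda_i}.$$
Categories in $\mathcal H$ contribute at most $Vn^{-\xi}m_r^2$. For the others, and large $n$,
$$v_i\le(2\log n/q_0)^r(n/\theta)^{r-1}\le n^{-\xi}.$$
They therefore contribute at most $Vn^{-\xi}m_r\le2^LVn^{-\xi}m_r^2$.

Altogether $\operatorname{Var}\widehat m_r=O(n^{-\xi/2})\,m_r^2$, uniformly in $P$ and $Q$. Chebyshev's inequality gives (8) with probability $1-o(1)$, which completes the proof. ∎
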